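\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square,numbers]{natbib}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\avg}{avg}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\title{Computational Sensing Theorems for Unsupervised Learning in Linear Inverse Problems}
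\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-dimensional signal model is determined by incomplete measurements alone when several operators are available, or when the model is invariant to a group. Uniqueness can need hardly more measurements than recovery with a known model. We show that efficient learning follows a different law. Let $n$ be the ambient dimension, $N$ the size of the training set and $\ell=\log(nN)$. For every compact group and every invariant model, a single Gaussian operator with $m\ge C(\sqrt{n\ell}+\mu)$ rows allows a polynomial-time algorithm to match the error guarantee of supervised nearest-neighbour reconstruction. Here $\mu$ is the multiplicity ratio that is already necessary for uniqueness. For shifts and other free actions, we prove that the term $\sqrt{n\ell}$ cannot be reduced in two models of computation. Adaptive search queries and low-degree statistics do essentially no better than the pseudo-inverse unless they combine $\Omega(n\ell/m^2)$ samples at a time. An algorithm with running time $N^{O(1+n\ell/m^2)}$, up to logarithmic factors in the exponent, learns the model stably in this regime. The same results hold without logarithmic losses for independent operators. Operators that overlap with their own transforms avoid the barrier.
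\end{abstract}

\section{Introduction}
Many imaging systems must estimate a signal $x\in\X\subset\R^n$ from
\begin{equation}
y=Ax+\nu\in\R^m,\qquad m<n,
\end{equation}
where $\nu$ is noise, without clean examples from which to learn the signal set $\X$. Tachella, Chen and Davies~\citep{TCD} proved that measurements can take the place of such examples. A set of box-counting dimension $k$ is determined by its images under almost any $G$ operators with $m>k+n/G$. If the set is invariant to a cyclic group, almost any single operator with $m>2k+\mu+1$ suffices, where $\mu=\max_jc_j/s_j$ is the largest ratio of multiplicity to dimension among the irreducible representations. For shifts $\mu=1$, so the absence of ground truth seems to cost only two measurements.

These are statements about uniqueness. The construction behind them tries every way of choosing one training measurement per operator, which is far beyond reach. Two problems should therefore be kept apart:
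\begin{description}
\item[Model Identification] For which $m$ do the measurements determine $\X$?
\item[Efficient Learning] For which $m$ can we compute $\X$, and reconstruct signals from it, in time polynomial in the size of the training set?
\end{description}
With clean training data there is no such distinction, since nearest-neighbour search is both fast and accurate. This paper studies the second problem for measurement data and arbitrary signal sets.

\subsection{Summary of Contributions}
We describe the size of a model by $\ell=\log(nN)$, where $N$ is the number of training samples. A bounded set of dimension $k$ is covered to accuracy $\varepsilon$ by about $\varepsilon^{-k}$ points, so $\ell$ stands for $k\log(1/\varepsilon)+\log n$. Our main results are the following.
\begin{itemize}
\item Learning takes polynomial time for Gaussian operators with $m\ge C(\sqrt{n\ell}+\mu)$. This holds for $G$ independent operators with $\mu=n/G$ (Theorem~\ref{thm:multi}), and for one operator and any compact group (Theorem~\ref{thm:group}). No structure is assumed of the model.
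\item Below $\sqrt{n\ell}$ there is a computational barrier, for independent operators and for free group actions. On an explicit random model, the following methods recover essentially nothing in the nullspace when $D\le cn\ell/m^2$:
\begin{itemize}
\item any algorithm that makes up to $N^c$ adaptive queries, each of which minimizes an arbitrary function over all $D$-tuples of training measurements (Theorem~\ref{thm:query});
\item any statistic of degree $D$ in the training set (Theorem~\ref{thm:degree}).
\end{itemize}
Our algorithm uses only queries with $D=1$, so the threshold in the first model is sharp up to a constant.
\item Searching over tuples of about $n\ell/m^2$ samples does learn the model stably, down to $m\approx\ell+\mu$ (Theorems~\ref{thm:multi} and~\ref{thm:free}). The barrier is thus caused by neither non-uniqueness nor instability.
\item The barrier depends on the operator. For shifts, a structured operator permits polynomial-time learning with $m=O(\ell\log n)$ (Proposition~\ref{prop:overlap}).
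\end{itemize}
Table~\ref{tab} collects the regimes for shifts. The lower bounds are unconditional within the two stated models. We do not prove hardness for all polynomial-time algorithms.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Measurements} & \textbf{Result} & \textbf{Reference}\\\hline
$m>2k+2$ & uniqueness & \citep{TCD}\\
$m\ge C\ell\log^7n$ & stable learning in time $\mathrm{poly}\cdot N^{O(n\ell\log^3n/m^2)}$ & Theorem~\ref{thm:free}\\
$\ell\log^4n\le m\le c\sqrt{n\ell}$ & methods of order $cn\ell/m^2$ fail & Corollary~\ref{cor:free}\\
$m\ge C\sqrt{n\ell}$ & stable learning in polynomial time & Theorem~\ref{thm:group}\\\hline
\end{tabular}
\caption{Learning a shift-invariant model from one Gaussian operator.}
\label{tab}
\end{table}

\subsection{Related Work}
\paragraph{Learning from Incomplete Measurements}
Equivariant imaging~\citep{EI}, AmbientGAN~\citep{Bora} and equivariant splitting~\citep{ES} train networks on measurement data; see~\citep{TD} for a survey. Their guarantees concern uniqueness or the global minimizers of a population loss. We know of no earlier polynomial-time guarantee for arbitrary invariant models seen through one Gaussian operator, and of no computational lower bound for that problem.

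\paragraph{Mixed Regression and Missing Data}
The closest computational results allow each sample its own random operator. A finite model is then a mixture of linear regressions with batches of size $m$~\citep{Kong,DKKLP}. Kong et al.~\citep{Kong}, building on~\citep{KV}, use the fact that about $\sqrt n$ measurements suffice to test whether two batches share a signal. This is the origin of the square root here as well. They go below $\sqrt n$ by pooling many operators, which is not possible with a small fixed family. Even~\citep{Even} proves a low-degree lower bound for clustering with randomly missing entries.

\paragraph{Projected Gradient Methods}
Our iteration is a projected gradient method, and its analysis follows the pattern of~\citep{Blumensath,ORS}. Denoising many partial views and recombining them is familiar from patch-based priors~\citep{EPLL} and measurement-domain diffusion models~\citep{Park}.

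\paragraph{Computational Lower Bounds}
Low-degree bounds for estimation are due to Schramm and Wein~\citep{SW}. We count degree in samples, as in~\citep{Kunisky}, and expand in the underlying independent variables, as in~\citep{Sohn}. The usual planted problem hides one structure in independent noise. In our setting every training measurement belongs to a signal, so there is no independent background. We deal with this by a tree expansion for statistics and, for queries, by the sunflower lemma, in the spirit of Razborov's bound for monotone circuits~\citep{Razborov}. Low-degree bounds do not imply hardness in general~\citep{Mao}, and lattice methods can defeat them on noiseless data~\citep{ZSWB}. Our bounds also hold with noise.

\section{Signal Recovery Preliminaries}\label{sec:prelim}
The letters $c,C,C'$ denote positive absolute constants, and $2\le m\le n$. A \emph{Gaussian operator} has $m=2p$ rows with independent $N(0,1/p)$ entries. We write $B$ for its top half and $H$ for its bottom half. Running times count arithmetic operations. There are two settings, and $G=|\G|$ in both.
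\begin{description}
\item[Multiple operators] We observe $y_i=A_{g_i}x_i+\nu_i$ for $i=1,\dots,N$, with known $g_i\in\G=\{1,\dots,G\}$. The sets $\T_g=\{x_i:g_i=g\}$ and $\Y_g=\{y_i:g_i=g\}$ are non-empty.
\item[Single operator] We observe $y_i=Ax_i+\nu_i$, and a compact group $\G$ acts by orthogonal matrices $T_g$ with $T_g\X=\X$. As in~\citep{EI,TCD} we put $A_g=AT_g$, $\T_g=\{T_g^{-1}x_i\}_{i\le N}$ and $\Y_g=\{y_i\}_{i\le N}$.
\end{description}
Either way, $\Y_g$ holds noisy measurements of $\T_g$ through $A_g$, whose halves are $B_g$ and $H_g$. Our sufficient conditions rest on one assumption, with known parameters $\varepsilon,R>0$.
\begin{enumerate}
\item[\textbf{A1}] All signals lie in $\X$, which lies in the ball of radius $R$ about the origin. Every $x\in\X$ has $\dist(x,\T_g)\le\varepsilon$ for all $g$. Noise vectors have norm at most $\varepsilon$. Signals and noise vectors are fixed before the operators are drawn.
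\end{enumerate}
For a single operator, the covering condition just says that the training signals form an $\varepsilon$-net of $\X$.

A supervised learner sees the $x_i$ and can return the one that minimizes $\|Ax_i-y\|$. By the Johnson--Lindenstrauss lemma, its error on a fixed test signal is at most $C\varepsilon$ with high probability once $m\ge C\ell$. We aim for the same error from the same number of samples, without seeing any $x_i$.

\section{Efficient Learning with Multiple Operators}
The difficulty is that we do not know which measurements come from the same signal.

\begin{example}[Matching two masked images]\label{ex}
Two random masks that each keep $m$ of $n$ pixels share about $m^2/n$ pixels. To pick out the partner of one masked image among $N$ candidates, we expect to need about $\log N$ shared pixels, that is, $m\approx\sqrt{n\log N}$. If $D$ masked copies of the image have already been matched, a further copy shares about $Dm^2/n$ pixels with them. This suggests guessing the first $D\approx n\log N/m^2$ matches.
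\end{example}
Gaussian operators share no rows, and the points of a model need not be separated. We will show that the example nevertheless predicts the right scales.

\subsection{Efficient Learning of Any Identifiable Model?}\label{sec:lower}
Let $A_1,\dots,A_G$ be any operators of rank $m$, with $G\ge2$. Put $U_g=(A_gA_g^\top)^{-1/2}A_g$, and let $U_S$ stack the $U_g$ with $g\in S$. The \emph{overlap}
\begin{equation}
\kappa=m\max_{g\ne h}\|U_gU_h^\top\|^2
\end{equation}
plays the role of the number of shared pixels. Our necessary conditions use an integer $1\le D\le n$ and a number $L$ such that:
\begin{enumerate}
\item[\textbf{A2}] $(nG)^{100}\le L\le e^m$, $\;D\kappa\le\frac1{100}\log L$, and $\|U_SU_S^\top-I\|\le\frac18$ whenever $|S|\le D+1$.
\end{enumerate}
No attempt is made to optimize these constants.

The \emph{random model} consists of a test signal $x_0$ and a Poisson$(L)$ number of background signals, all independent and $N(0,I_n)$. Its data set $\Y$ contains the labelled measurement $(g,A_gx)$ for every signal $x$, including $x_0$, and every $g$. Thus $N\approx GL$ and $\ell\asymp\log L$. The learner knows the operators and the test measurement $A_1x_0$, and must estimate $x_0$. The pseudo-inverse has mean squared error $n-m$. The model has dimension $0$, so generic operators with $m>n/G$ identify it exactly~\citep{TCD}.

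A \emph{query of order $D$} is a measurable function $\phi:(\G\times\R^m)^D\to\R\cup\{\infty\}$. Its answer is the tuple in $\Y^D$ that minimizes $\phi$, with ties broken by a fixed measurable order. Nearest-neighbour search in any feature space is a query of order one. Answering a general query by enumeration takes $N^D$ evaluations.

\begin{theorem}\label{thm:query}
Assume \textup{\textbf{A2}}. Suppose that a randomized algorithm, with unlimited computation, accesses $\Y$ through at most $\sqrt L$ adaptively chosen queries of order $D$. Then its output $\hat x$ satisfies
\[
\Prob\Big(\|\hat x-x_0\|^2\le\frac{n-m}2\Big)\le L^{-1/5}+e^{-(n-m)/16}.
\]
\end{theorem}

The second model replaces minima by sums. Form a training set $\W$ by keeping each element of $\Y$ independently with probability $\pi\in[\frac12,1-L^{-1/2}]$. This is what remains of a uniform sample of Poisson size after duplicates are removed. For $\pi=1-L^{-1/2}$, all $G$ measurements of $x_0$ are kept with probability at least $1-G/\sqrt L$. A \emph{statistic of degree $D$} has the form
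\begin{equation}\label{eq:stat}
F=\sum_{P\subseteq\W,\ |P|\le D}f(A_1x_0;P),
\end{equation}
where $f$ is any measurable function of at most polynomial growth, which may depend on the operators. This includes all polynomials of degree $D$ in sums of features over the training set.

\begin{theorem}\label{thm:degree}
Assume \textup{\textbf{A2}}. If each coordinate of $\hat x$ is a statistic of degree $D$, then
\[
\E\|\hat x-x_0\|^2\ge(1-L^{-2/5})(n-m).
\]
\end{theorem}

Gaussian operators have overlap $O(m^2/n)$, which gives the following.

\begin{corollary}\label{cor:multi}
Let $(nG)^{100}\le L\le e^m$ and $1\le D\le cn\log L/m^2$. With probability at least $0.9$, independent Gaussian operators satisfy \textup{\textbf{A2}}, so that Theorems~\ref{thm:query} and~\ref{thm:degree} apply.
\end{corollary}

The three proofs are in Appendix~\ref{app:lower}.

\subsection{Learning to Invert}\label{sec:alg}
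We use the top halves of the training measurements as a prior, and the bottom half of the test measurement for data fidelity. Fix indices $h_1,\dots,h_q\in\G$. Unless stated otherwise, they list all of $\G$. Let $Z_j\subset\R^p$ be the set of top halves of the vectors in $\Y_{h_j}$, and let $\Z=Z_1\times\dots\times Z_q$. Give $(\R^p)^q$ the norm $\|z\|^2=\frac1q\sum_j\|z_j\|^2$, and define
\[
\B v=(B_{h_j}v)_{j\le q},\qquad M=\B^*\B=\frac1q\sum_jB_{h_j}^\top B_{h_j},\qquad \B^\dagger=M^{-1}\B^*.
\]
An \emph{anchor} for $x$ is a matrix $\Phi$ together with a vector $b\approx\Phi x$. Starting from $v_0=\B^\dagger z^0$ with any $z^0\in\Z$, we iterate
\begin{equation}\label{eq:iter}
w_r=v_r+\Phi^\top(b-\Phi v_r),\qquad z^{r+1}\in\arg\min_{z\in\Z}\|z-\B w_r\|,\qquad v_{r+1}=\B^\dagger z^{r+1}.
\end{equation}
The middle step consists of $q$ separate nearest-neighbour searches. The \emph{output} is $v_r$ for $r=\lceil\log_2(2+nR/\varepsilon)\rceil$.

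Let $\mathcal U_x$ be the set of $u$ with $\|u\|\le1$ such that each $u_j$ is a real multiple of an element of $Z_j-B_{h_j}x$. Let $\mathcal E_x=\B^\dagger\mathcal U_x+\B^*\mathcal U_x$ be the Minkowski sum.

\begin{lemma}\label{lem:contract}
Suppose that
\begin{equation}\label{eq:cond}
\tfrac12I\preceq M\preceq2I\qquad\text{and}\qquad\big|\|\Phi e\|^2-\|e\|^2\big|\le\tfrac12\quad\text{for all }e\in\mathcal E_x.
\end{equation}
Then $\|v_r-x\|\le\sqrt2\,\big(2^{-r}\|z^0-\B x\|+2\dist(\B x,\Z)+8\|b-\Phi x\|\big)$ for all $r$.
\end{lemma}
\begin{proof}
Both $\B^*$ and $\B^\dagger$ have norm at most $\sqrt2$. The set $\mathcal U_x$ is symmetric and contains $0$. By polarization, all $u,u'\in\mathcal U_x$ satisfy
\[
|\langle(I-\Phi^\top\Phi)\B^\dagger u,\B^*u'\rangle|\le\tfrac14,\qquad\|\Phi\B^*u'\|\le2.
\]
Put $u^r=z^r-\B x$, and let $\bar u$ be a shortest vector in $\Z-\B x$. Each is its norm times an element of $\mathcal U_x$. Since $v_r-x=\B^\dagger u^r$, we have
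\[
f:=w_r-x=(I-\Phi^\top\Phi)\B^\dagger u^r+\Phi^\top(b-\Phi x).
\]
Hence $|\langle f,\B^*u'\rangle|\le a:=\frac14\|u^r\|+2\|b-\Phi x\|$ on $\mathcal U_x$. The choice of $z^{r+1}$ gives $\|u^{r+1}-\B f\|\le\|\bar u-\B f\|$, so
\[
\|u^{r+1}\|^2-\|\bar u\|^2\le2\langle f,\B^*(u^{r+1}-\bar u)\rangle\le2a\,(\|u^{r+1}\|+\|\bar u\|).
\]
Thus $\|u^{r+1}\|\le\|\bar u\|+\frac12\|u^r\|+4\|b-\Phi x\|$, and the claim follows by induction.
\end{proof}

The set $\mathcal E_x$ turns out to have effective dimension $n\ell/m$. An anchor with that many Gaussian rows satisfies~\eqref{eq:cond}. The test measurement provides $m/2$ rows, which is enough when $m^2\ge Cn\ell$.

For smaller $m$ we obtain the missing rows by guessing. Fix a set $S\subset\G$ of size $t$. The \emph{search of depth $t$} runs~\eqref{eq:iter} once for each of the at most $N^t$ tuples in $\prod_{g\in S}\Y_g$. The matrix $\sqrt t\,\Phi$ stacks the $H_g$ with $g\in S$, and $\sqrt t\,b$ stacks the bottom halves of the tuple. The search returns the set $\hat\X$ of outputs $v$ with $\res(v)\le125\varepsilon$, for a residual specified below.

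\subsection{Bounds for Independent Operators}
For independent operators we validate on unused rows. We let $\res(v)^2$ be the mean, over $g\notin S$, of the squared distance from $H_gv$ to the bottom halves of $\Y_g$.

\begin{theorem}\label{thm:multi}
Assume \textup{\textbf{A1}} and let $A_1,\dots,A_G$ be independent Gaussian operators. Each of the following holds with probability at least $1-1/n$.
\begin{enumerate}
\item[(a)] Let $m\ge C(\sqrt{n\ell}+n/G)$. Fix up to $N$ test signals in $\X$, each measured with noise by some $A_g$. For each of them, iteration~\eqref{eq:iter} with $\Phi=H_g$ and $b$ the bottom half of its measurement has output within $60\varepsilon$ of the signal.
\item[(b)] Let $m\ge C(\ell+n/G)$. The search of depth $t=\lceil C'n\ell/m^2\rceil$ returns a set within Hausdorff distance $C\varepsilon$ of $\X$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:multi}. The test signals in (a) may be the training signals themselves, so (a) also learns $\X$ in polynomial time. Part (b) applies to the random model with any $\varepsilon>0$, after which $x_0$ is found by comparing $A_1x_0$ with $A_1\hat\X$. Its depth has the same order as the largest $D$ in Corollary~\ref{cor:multi}. This compares the exponents of enumeration; we do not claim that the search is itself a statistic of degree $O(t)$.

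\section{Efficient Learning with a Single Operator and Group Symmetry}
The operators $AT_g$ are now all built from one random matrix, and the size of $\G$ is replaced by a quantity from representation theory.

\subsection{Linear Representation Theory Preliminaries}
There is an orthogonal decomposition $\mathbb C^n=\bigoplus_j\mathbb C^{s_j}\otimes\mathbb C^{c_j}$ in which $\G$ acts on the first factors by inequivalent irreducible representations~\citep{Serre}. A matrix that commutes with the action has the form $\bigoplus_jI\otimes M_j$. Put $\mu=\max_jc_j/s_j$. The condition $m\ge\mu$ is necessary for uniqueness~\citep{TCD}.

We call the action \emph{free} if $\G$ is finite and $\tr T_g=0$ for all $g\ne1$. This holds when every $g\neq1$ permutes the pixels and fixes none. The character formula then gives $c_j=ns_j/G$, so $\mu=n/G$ and $G\le n$.

\subsection{Low-Dimensional $\G$-Invariant Models}
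We begin with the necessary condition. Let $\X$ be the union of the orbits of the signals in the random model. It is exactly invariant, and $A\X$ is the data set of Section~\ref{sec:lower} for $A_g=AT_g$ with the labels erased. A learner may ignore labels, so lower bounds for labelled data apply.

\begin{corollary}\label{cor:free}
Let a non-trivial group act freely. Let $L\ge n^{200}$, $m\ge\log L\cdot\log^4n$ and $1\le D\le cn\log L/m^2$. For a Gaussian $A$, with probability at least $0.9$ the operators $AT_g$ satisfy \textup{\textbf{A2}}, so that Theorems~\ref{thm:query} and~\ref{thm:degree} apply.
\end{corollary}

The matching sufficient condition holds for every compact group. We only need to be able to draw $T_g$ with $g$ distributed according to Haar measure.

\begin{theorem}\label{thm:group}
Let $\G$ be any compact group, assume \textup{\textbf{A1}}, and let $A$ be Gaussian with
\begin{equation}
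m\ge C\Big(\sqrt{n\ell}+\max_j\frac{c_j}{s_j}\Big).
\end{equation}
Draw $h_1,\dots,h_q$ independently from Haar measure, with $q=\lceil C(n/m)\log n\rceil$, and fix up to $N$ test signals in $\X$. With probability at least $1-1/n$, for each of them, iteration~\eqref{eq:iter} with $\Phi=H$ and $b$ the bottom half of its noisy measurement has output within $60\varepsilon$ of the signal. In particular, $\X$ is learned to Hausdorff distance $61\varepsilon$ in time polynomial in $n$, $N$ and $\log(2+R/\varepsilon)$.
\end{theorem}

For free actions we also obtain the trade-off between time and measurements. Here the $h_j$ list all of $\G$, and $\res(v)=\dist(\B v,\Z)$.

\begin{theorem}\label{thm:free}
Let the action be free, assume \textup{\textbf{A1}}, and let $A$ be Gaussian with $m\ge C(\ell\log^7n+n/G)$. With probability at least $0.9$, the search of depth $t=\lceil C'n\ell\log^3n/m^2\rceil$ returns a set within Hausdorff distance $C\varepsilon$ of $\X$.
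\end{theorem}

The proofs are in Appendix~\ref{app:group}.

\subsection{Overlapping Measurement Operators}
An equivariant operator has the same row space as all its transforms, and cannot identify a model~\citep{TCD}. A Gaussian operator is at the other extreme, with almost orthogonal transforms. Operators in between can be better than both. Rows shared between operators are already used in~\citep{ES,TD}, and the following construction chains such overlaps together.

\begin{proposition}\label{prop:overlap}
Let $T$ be the cyclic shift and assume \textup{\textbf{A1}} for the group it generates. Let $B$ be $p\times n$ with independent $N(0,1/p)$ entries and $p\ge C\ell$. Let $A$ stack $B$ and the matrices $BT^{2^j}$ with $1\le2^j<n$, so that $m=O(p\log n)$. With probability at least $1-1/n$, a polynomial-time algorithm reconstructs a fixed $x\in\X$ with error $C\varepsilon\log n$.
\end{proposition}
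\begin{proof}
By (F2) in Appendix~\ref{app:prelim}, we may assume that $B$ preserves within a factor $2$ the lengths of all vectors $T^ax'-x_i$, where $x'$ is $x$ or a training signal. A measurement of $x'$ contains $BT^{2^j}x'$ up to noise. Matching this block to the first blocks of the training data finds an index $i$ with $\|x_i-T^{2^j}x'\|\le C\varepsilon$. Follow the binary digits of $a$. Since $T$ is an isometry, errors add, and we reach an index $i(a)$ with $\|x_{i(a)}-T^ax\|\le C\varepsilon\log n$. We then know every $BT^ax$ up to $C\varepsilon\log n$. Least squares recovers $x$ to that accuracy, by Lemma~\ref{lem:frame}.
\end{proof}

\subsection{Consequences for Common Group Actions}
\paragraph{Translations/Shifts} Cyclic shifts in any number of dimensions act freely with $\mu=1$, so the threshold has order $\sqrt{n\ell}$. In one dimension, the hard model is uniquely determined by $m=3$ generic measurements. The MNIST experiment in~\citep{TCD} shows a range of $m$ in which supervised training outperforms equivariant training although uniqueness is expected. Computation is a possible cause, but our theorems do not settle this for that data set.

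\paragraph{Rotations} Rotations of a polar grid with $n_1$ radii and $n_2$ angles act freely with $\mu=n_1$. If $n_1\le n_2$, then $\mu\le\sqrt n$. Rotations are much weaker than shifts for uniqueness, yet they have the same computational threshold up to a constant.

\paragraph{Permutations} Here $\mu=1$ and Theorem~\ref{thm:group} applies, using only $O((n/m)\log n)$ of the $n!$ transformations. The action is not free, and we have no matching lower bound.

\section{Noisy Measurement Data}
The sufficient conditions above include noise. The lower bounds do not depend on its absence.

\begin{proposition}
Theorems~\ref{thm:query} and~\ref{thm:degree} remain true if independent $N(0,\sigma^2I)$ noise is added to every measurement.
\end{proposition}
\begin{proof}
Averaging a statistic~\eqref{eq:stat} over the noise gives a statistic of the same degree in the clean data, whose error is no larger. For queries, give the learner the clean test measurement and attach to each signal its $G$ noise vectors as an independent mark. The count~\eqref{eq:count} below is unchanged. The likelihood ratio is replaced by a conditional expectation of itself, whose $L^2$ norm is no larger.
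\end{proof}

\section{Conclusions and Future Work}
For Gaussian sensing with independent operators or a free group action, about $\ell+\mu$ measurements determine a model stably. About $\sqrt{n\ell}+\mu$ suffice to learn it in polynomial time, and the two classes of methods studied here cannot do with fewer at bounded order. Between these values, the number of samples that must be combined scales as $n\ell/m^2$.

It remains open to derive the barrier from a standard complexity assumption, and to find the threshold for actions that are not free. It would also be useful to know how much the Fourier and Radon sampling patterns used in practice gain from their overlaps.

\appendix
\section{Proofs Preliminaries}\label{app:prelim}
Throughout, $\gamma$ is a standard Gaussian vector of the appropriate size. We use the following known results.
\begin{enumerate}
\item[(F1)] \citep{Vershynin} Let $\Gamma$ be a standard Gaussian $d\times n$ matrix with $d\le n$. Then $\|\Gamma\Gamma^\top/n-I\|\le C\sqrt{d/n}$ with probability at least $1-2e^{-2d}$, and $\|\Gamma\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$.
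\item[(F2)] (Hanson--Wright~\citep{Vershynin}) $\Prob(|\gamma^\top K\gamma-\tr K|>u)\le2\exp(-c\min\{u^2/\|K\|_F^2,u/\|K\|\})$. In particular, $B$ or $H$ changes the squared length of a fixed vector by a fraction greater than $1/20$ with probability at most $2e^{-cp}$.
\item[(F3)] \citep{LMPV} Let $\Phi$ have $d$ rows and independent $N(0,1/d)$ entries. Let $\mathcal E$ lie in the ball of radius $a$ about the origin, and put $w(\mathcal E)=\E\sup_{e\in\mathcal E}\langle\gamma,e\rangle$. For $u\geq1$, with probability at least $1-2e^{-u^2}$,
$\sup_{e\in\mathcal E}|\|\Phi e\|-\|e\||\le C(w(\mathcal E)+ua)/\sqrt d$.
\item[(F4)] \citep{Tropp} Take $q$ i.i.d.\ positive semidefinite $n\times n$ matrices of norm at most $a$, with mean within $1/20$ of $I$. Their average has spectrum in $[\frac12,2]$ with probability at least $1-2ne^{-cq/a}$. Also, a sum with independent random signs of $s$ matrices of norm at most $a$, with at most $n^2$ rows and columns, has expected norm at most $Ca\sqrt{s\log n}$.
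\item[(F5)] (Mecke~\citep[Theorem~4.4]{LP}) Let $\eta$ be a Poisson process whose intensity is $L$ times a probability law. For $f\ge0$, the sum of $f(x^1,\dots,x^s,\eta\setminus\{x^1,\dots,x^s\})$ over ordered tuples of distinct points of $\eta$ has mean $L^s\,\E f(\tilde x^1,\dots,\tilde x^s,\eta)$, where the $\tilde x^j$ are fresh independent draws from that law.
\item[(F6)] (Sunflower lemma~\citep{ER}) Among more than $s!(K-1)^s$ distinct sets of size $s$, there are $K$ whose pairwise intersections all equal one set, the \emph{core}. What remains of each after removing the core is its \emph{petal}.
\end{enumerate}

\begin{lemma}\label{lem:lr}
Let $\|\Sigma-I\|\le\frac12$, and let $\Lambda$ be the density of $N(0,\Sigma)$ with respect to $N(0,I)$. If $\theta^\top\Sigma\theta\le1$, then
\[
\E\Lambda(\gamma)^2\le e^{\|\Sigma-I\|_F^2},\qquad\E\langle\theta,\gamma\rangle^2\Lambda(\gamma)^2\le2e^{\|\Sigma-I\|_F^2}.
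\]
\end{lemma}
\begin{proof}
Let $\Sigma$ have eigenvalues $1+\delta_i$. The measure with density $\Lambda^2$ with respect to $N(0,I)$ has mass $\prod_i(1-\delta_i^2)^{-1/2}\le\exp\sum_i\delta_i^2$. Once normalized, it is Gaussian with covariance $\Sigma(2I-\Sigma)^{-1}\preceq2\Sigma$.
\end{proof}

\begin{lemma}\label{lem:chaos}
Let $\mathcal V$ be a set of matrices with at most $n^2$ rows and columns and Frobenius norm at most $f$. Suppose it lies in the absolutely convex hull of $K\ge2$ matrices of norm at most $a$, called atoms. With $\psi=a\sqrt{\log K}\log^{3/2}n$,
\[
\E\sup_{V\in\mathcal V}\big|\|V\gamma\|^2-\|V\|_F^2\big|\le C\psi(\psi+f).
\]
\end{lemma}
\begin{proof}
Let $\mathcal N(u)$ be the covering number of $\mathcal V$ in the operator norm, and let $J=\int_0^a\sqrt{\log\mathcal N(u)}\,du$. Integrating the tail bound in \citep[Theorem~3.1]{KMR}, together with \citep[(2.1)]{KMR}, bounds the expectation by $C(J+a)(J+a+f)$. We estimate $J$ by Maurey's method. Each $V$ is the mean of a random signed atom. By symmetrization and (F4), an average of $s$ independent copies is within $Ca\sqrt{\log n/s}$ of $V$ in expectation. Hence $\log\mathcal N(u)\le C(a/u)^2\log n\log K$. Comparing volumes gives $\log\mathcal N(u)\le n^4\log(Ca/u)$. Using the second bound for $u<a/n^2$ and the first otherwise gives $J\le C\psi$.
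\end{proof}

\section{Proofs of the Lower Bounds}\label{app:lower}
Both models allow arbitrary functions, so we may replace $A_g$ by $U_g$. We call $\omega_g(x)=(g,U_gx)$ a \emph{view} of $x$, and write $o=\omega_1(x_0)$ for the test view. Put $\lambda=L^{1/100}$ and $\rho=\sqrt{\kappa/m}$. Assumption \textbf{A2} gives
\begin{equation}\label{eq:lambda}
\lambda\ge4,\qquad GD\le\lambda,\qquad e^{D\kappa}\le\lambda,\qquad D\rho^2\le1/100.
\end{equation}
Every block $U_gU_h^\top$ with $g\ne h$ has norm at most $\rho$. An $m\times m$ block of norm at most $\rho$ has squared Frobenius norm at most $\kappa$.

\subsection*{Proof of Theorem~\ref{thm:query}}
Fix the randomness of the algorithm, and let it make $Q=\lfloor\sqrt L\rfloor$ queries. Given $o$, we order all sequences of $Q$ tuples as follows. Two sequences are compared at the first position where they differ, using the query asked after their common prefix and then the tie-breaking rule. This is a total order $\prec$. For a finite data set $\W$, the sequence of answers $\mathsf T(\W)$ is the least sequence with entries in $\W$.

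Call a non-empty set $P$ \emph{critical} for $\W$ if $\mathsf T(\W\cup P)\ne\mathsf T(\W)$, while $\mathsf T(\W\cup P')=\mathsf T(\W)$ for all $P'\subsetneq P$. Let $\W_0$ consist of $o$ and all views of the background signals. Suppose that $\mathsf T(\Y)\ne\mathsf T(\W_0)$. The first differing answer uses at most $D$ views outside $\W_0$, and adding these views already changes the answers. Hence there is a set $S=\{g_1,\dots,g_s\}\subseteq\G\setminus\{1\}$ with $1\le s\le D$ such that $\{\omega_g(x_0)\}_{g\in S}$ is critical for $\W_0$. Fix $S$ and let $p_S$ be the probability of this event.

\paragraph{Change of measure.}
Let $p_S'$ be the same probability when the $s$ views come from $s$ fresh independent signals. The vector $U_{S\cup\{1\}}x_0$ has a covariance $\Sigma$ with $\|\Sigma-I\|\le\frac18$ and $\|\Sigma-I\|_F^2\le s(s+1)\kappa\le2sD\kappa$. It is independent of the background. Lemma~\ref{lem:lr} and the Cauchy--Schwarz inequality give $p_S\le\lambda^s\sqrt{p_S'}$.

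\paragraph{Counting critical sets.}
For a tuple $I=(x^1,\dots,x^s)$ of distinct background signals, put $P_I=\{\omega_{g_j}(x^j)\}_{j\le s}$. Let $\W_I$ be $\W_0$ with all views of these signals removed. Let $\mathcal F$ be the set of $I$ for which $P_I$ is critical for $\W_I$. By (F5), $\E|\mathcal F|=L^sp_S'$. We claim that, almost surely,
\begin{equation}\label{eq:count}
|\mathcal F|\le s!\,(sQD+1)^s\le(2QD^3)^s.
\end{equation}
Almost surely, distinct signals have distinct views. Regard $I$ as the set of pairs $(j,x^j)$. If~\eqref{eq:count} fails, (F6) gives a sunflower in $\mathcal F$ with $sQD+2$ members. Let $P_*$ be the set of views given by its core. Write $\mathsf T_I=\mathsf T(\W_I\cup P_I)$, and choose the member $I$ with the least $\mathsf T_I$.

The sequence $\mathsf T_I$ uses views of at most $QD$ background signals. Each signal occurs in at most $s$ petals. So there is another member $J$ whose petal contains none of these signals. Consider a view in $\mathsf T_I$. If its signal does not occur in $J$, the view lies in $\W_J$. Otherwise its signal occurs in the core, and the only view of that signal in $\W_I\cup P_I$ is the one in $P_*$. Thus $\mathsf T_I$ has entries in $\W_J\cup P_*$. Since $P_*\subsetneq P_J$ and $P_J$ is critical,
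\[
\mathsf T(\W_J)=\mathsf T(\W_J\cup P_*)\preceq\mathsf T_I\preceq\mathsf T_J\prec\mathsf T(\W_J).
\]
This contradiction proves~\eqref{eq:count}.

\paragraph{Conclusion.}
There are at most $G^s$ sets $S$ of size $s$. By~\eqref{eq:lambda},
\[
\Prob\big(\mathsf T(\Y)\ne\mathsf T(\W_0)\big)\le\sum_{s=1}^D\Big(G\lambda\sqrt{2QD^3/L}\Big)^s\le\sum_{s\ge1}\lambda^{-21s}\le L^{-1/5}.
\]
The output computed from $\W_0$ is independent of the component of $x_0$ in $\ker U_1$, a standard Gaussian vector of dimension $n-m$. Among balls of a given radius, the centred one has the largest Gaussian measure. So this output has squared error at most $(n-m)/2$ with probability at most $\Prob(\chi^2_{n-m}\le(n-m)/2)\le e^{-(n-m)/16}$. \qed

\subsection*{Proof of Theorem~\ref{thm:degree}}
Let $\tau$ be the inner product of $x_0$ with a unit vector in $\ker U_1$. We will show that every statistic $F$ of degree $D$ satisfies
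\begin{equation}\label{eq:corr}
|\E\,\tau F|\le L^{-1/5}(\E F^2)^{1/2}.
\end{equation}
This gives $\E(F-\tau)^2\ge1-L^{-2/5}$, and summing over an orthonormal basis of $\ker U_1$ proves the theorem.

Averaging over whether $o$ is kept in $\W$ preserves the degree and $\E\,\tau F$, and does not increase $\E F^2$. We may therefore leave $o$ out of $\W$. Normalize so that $\E F^2=1$. Collections of views are treated as multisets, with $+$ for their union. Polynomial growth makes all expectations below finite.

Let $\xi$ be the kept views of the background signals. For a view $\omega=(h,y)$, a \emph{signal through $\omega$} is $U_h^\top y+(I-U_h^\top U_h)\gamma$, with a fresh $\gamma$. Form $\zeta(\omega)$ by drawing such a signal and keeping each of its views with label $g\ne h$ with probability $\pi$. Given $o$, the training set has the law of $\xi+\zeta(o)$.

Write $\nabla_\omega F(o;\W)=F(o;\W+\omega)-F(o;\W)$. For fixed views $o,\omega^1,\dots,\omega^d$, define
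\begin{align*}
K_d(o,\omega^1,\dots,\omega^d)&=\E\,\nabla_{\omega^1}\cdots\nabla_{\omega^d}F(o;\xi),\\
\tilde K_d(o,\omega^1,\dots,\omega^d)&=\E\,\nabla_{\omega^1}\cdots\nabla_{\omega^d}F\big(o;\xi+\zeta(o)+\zeta(\omega^1)+\dots+\zeta(\omega^d)\big),
\end{align*}
with independent $\zeta$'s. Both vanish for $d>D$. The correlation with $\tau$ is expressed by the $K_d$, while $\E F^2$ controls the $\tilde K_d$. We pass from one to the other by induction over trees.

\paragraph{Step 1: the size of $\tilde K_d$.}
Fix labels $g_1,\dots,g_d$. Let $\|\tilde K_d\|$ be the $L^2$ norm when the $d+1$ views have labels $1,g_1,\dots,g_d$ and independent standard Gaussian values.

Condition on all signals and on the kept views of $x_0$. Then $F$ is a function of the independent indicators $\beta_\omega$ that record which background views are kept. The products $\prod_{\omega\in P}(\beta_\omega-\pi)/\sqrt{\pi(1-\pi)}$ are orthonormal. The coefficient of $F$ on the product indexed by $P$ is
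\[
(\pi(1-\pi))^{|P|/2}\,\E_\beta\nabla_PF(o;\W\setminus P),\qquad\text{where }\nabla_P=\prod_{\omega\in P}\nabla_\omega .
\]
Apply Bessel's inequality to the sets $P=\{\omega_{g_1}(x^1),\dots,\omega_{g_d}(x^d)\}$ with distinct background signals $x^j$. Each such set arises from at most $d!$ ordered tuples. Take expectations and use (F5), which replaces the $x^j$ by fresh signals. Given $o$ and $P$, the multiset $\W\setminus P$ then has exactly the law in the definition of $\tilde K_d$. Jensen's inequality gives
\begin{equation}\label{eq:bessel}
1\ge\frac{(L\pi(1-\pi))^d}{d!}\|\tilde K_d\|^2,\qquad\text{so}\qquad\|\tilde K_d\|\le\big(2D/\sqrt L\big)^{d/2}\le\lambda^{-24d}.
\end{equation}

\paragraph{Step 2: trees.}
A \emph{tree} is a random list of views built by a fixed sequence of \emph{grafts}, starting from the root $o$. A graft selects a view already in the list, with label $h$, and a non-empty set $S\subseteq\G\setminus\{h\}$. It draws a signal through that view and appends the signal's views with labels in $S$. The first graft uses $x_0$ as its signal, and later grafts use fresh ones. The \emph{size} is the number of views other than $o$.

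Consider a tree of size $1\le d\le D$. Its values form a vector $z\in\R^{m(d+1)}$ that is jointly Gaussian with $\tau$. Let $\Sigma$ be its covariance. By induction, every signal used is marginally $N(0,I_n)$, so the diagonal blocks of $\Sigma$ equal $I$. Two views from one graft have covariance $U_gU_{g'}^\top$ with $g\ne g'$. The covariance of a new view with an earlier one is $U_gU_h^\top$ times the covariance of its parent with that view. Hence every off-diagonal block has norm at most $\rho$, and
\[
\|\Sigma-I\|_F^2\le d(d+1)\kappa\le2dD\kappa.
\]
Next, write $z=\Pi z+z'$, where $\Pi$ has the block $U_gU_h^\top$ in each (child, parent) position. Each view has at most one parent, so $\|\Pi\|\le\sqrt d\,\rho\le1/10$. The covariance of $z'$ is block diagonal. The root contributes $I$, and a graft contributes $U_S(I-U_h^\top U_h)U_S^\top$. This is a Schur complement of $U_{S\cup\{h\}}U_{S\cup\{h\}}^\top$, so its spectrum lies in $[\frac78,\frac98]$. As $z=(I-\Pi)^{-1}z'$, the spectrum of $\Sigma$ lies in $[\frac78/1.1^2,\frac98/0.9^2]\subset[\frac12,\frac32]$.

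We have $\E[\tau\mid z]=\langle\theta,z\rangle$ with $\theta^\top\Sigma\theta\le1$. Lemma~\ref{lem:lr}, the Cauchy--Schwarz inequality and~\eqref{eq:bessel} show that, for every tree of size $d$,
\begin{equation}\label{eq:tree}
|\E\,\tau\tilde K_d(\text{tree})|\le\sqrt2\,\lambda^d\|\tilde K_d\|\le\sqrt2\,\lambda^{-23d}.
\end{equation}

\paragraph{Step 3: induction.}
Let $a_d$ be the maximum of $|\E\,\tau K_d(\text{tree})|$ over trees of size $d$, so that $a_d=0$ for $d>D$. Any function $\Psi$ of a multiset satisfies
\begin{equation}\label{eq:newton}
\Psi(\xi+P)=\sum_{P'\subseteq P}\nabla_{P'}\Psi(\xi).
\end{equation}
Apply this to the $\zeta$'s in $\tilde K_d$, evaluated at a tree. We get one term for each choice of label sets $S_0,\dots,S_d$, one per view. If $j=\sum_i|S_i|$, the term is $\pi^j$ times the conditional mean of $K_{d+j}$ at the tree obtained by grafting these sets. The term with $j=0$ is $K_d$. At most $W^j$ terms have a given $j$, where $W=(D+1)G\le2\lambda$. Multiplying by $\tau$ and using~\eqref{eq:tree},
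\[
a_d\le\sqrt2\,\lambda^{-23d}+\sum_{j\ge1}W^ja_{d+j}.
\]
The sums $\sigma_d=\sum_{i\ge d}W^ia_i$ therefore satisfy $\sigma_d\le\sqrt2\,(W\lambda^{-23})^d+2\sigma_{d+1}$ and $\sigma_{D+1}=0$. Thus
\[
\sigma_1\le\sum_{d\ge1}(2W\lambda^{-23})^d\le\sum_{d\ge1}\lambda^{-21d}\le L^{-1/5}.
\]
Finally, apply~\eqref{eq:newton} to $F$ and the kept views of $x_0$. The empty term contributes nothing to $\E\,\tau F$, because $\tau$ is independent of $(o,\xi)$. The other terms are trees with one graft. Hence $|\E\,\tau F|\le\sum_{d\ge1}G^da_d\le\sigma_1$, which is~\eqref{eq:corr}. \qed

\subsection*{Proof of Corollary~\ref{cor:multi}}
Let $\Gamma_S$ stack the matrices $\sqrt p\,A_g$ with $g\in S$. We have $G\le e^m$ and $(D+1)m\le2cn$. By (F1) and a union bound, with probability at least $1-2\sum_{s\ge1}e^{-sm}\ge0.9$,
\[
\delta_S:=\|\Gamma_S\Gamma_S^\top/n-I\|\le C\sqrt{|S|m/n}\qquad\text{whenever }|S|\le D+1.
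\]
For small $c$ this is at most $1/20$. The matrix $U_SU_S^\top$ is obtained from $\Gamma_S\Gamma_S^\top/n$ by multiplying on both sides by the inverse square root of its block diagonal. Therefore
\begin{equation}\label{eq:whiten}
\|U_SU_S^\top-I\|\le2\delta_S/(1-\delta_S)\le1/8.
\end{equation}
Taking $|S|=2$ gives $\kappa\le Cm^2/n$, so $D\kappa\le\frac1{100}\log L$ for small $c$. \qed

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}
Choose $C'$ large, and then $C$ large in terms of $C'$. Since $m\le n$, both parts have $m\ge C\ell$. We may therefore discard any fixed power of $nN$ events of probability $O(e^{-cp})$. In (b) we also have $t\le G/2$. The \emph{targets} are the test signals in (a) and the training signals in (b).

\paragraph{The conditions~\eqref{eq:cond}.}
By (F1) and $Gm\ge Cn$, we may assume that $\frac12I\preceq M\preceq2I$ and $\|B_g\|\le3\sqrt{n/p}$ for all $g$. Condition on the $B_g$, which fixes $\Z$. For a target $x$, the set $\mathcal E_x$ has radius at most $3$. Let $\Theta_j$ be the set of normalized non-zero vectors in $Z_j-B_{h_j}x$, which has at most $N$ elements. For $K\in\{I,M^{-1}\}$, the Cauchy--Schwarz and Jensen inequalities give
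\[
w(K\B^*\mathcal U_x)\le\Big(\frac1q\sum_j\E\max_{\theta\in\Theta_j}\langle B_{h_j}K\gamma,\theta\rangle^2\Big)^{1/2}=O\big(\sqrt{n\ell/p}\big).
\]
The last step bounds the maximum of at most $N$ Gaussian variables of variance at most $36n/p$. Hence $w(\mathcal E_x)^2=O(n\ell/p)$.

The anchor $\Phi$ is Gaussian and independent of the $B_g$. It has $d=p$ rows in (a) and $d=tp$ rows in (b). In both cases $d$ exceeds a large multiple of $n\ell/p$. By (F3) with $u=c\sqrt d$, outside an event of probability $2e^{-cp}$ we have $|\|\Phi e\|-\|e\||\le1/14$ on $\mathcal E_x$. This gives~\eqref{eq:cond}.

\paragraph{The error.}
For each target $x$ and each $g$, fix $x^g\in\T_g$ within $\varepsilon$ of $x$, before the operators are drawn. By (F2), we may assume that $B_g$ and $H_g$ at most double the length of $x-x^g$. Then $\dist(\B x,\Z)\le3\varepsilon$. In (a) we have $\|b-\Phi x\|\le\varepsilon$. In (b), the tuple of measurements of the $x^g$ with $g\in S$ gives $\|b-\Phi x\|\le3\varepsilon$. Also $\|z^0-\B x\|\le6\sqrt nR+\varepsilon\le6\cdot2^r\varepsilon$. Lemma~\ref{lem:contract} bounds the error of the output by $36\sqrt2\,\varepsilon\le60\varepsilon$. This proves (a).

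\paragraph{Validation.}
In (b), all outputs are independent of the $H_g$ with $g\notin S$, so we condition on the outputs. Let $v$ be the output just constructed for a target $x$. By (F2), we may assume that $\|H_g(v-x^g)\|\le122\varepsilon$ for all $g\notin S$. So $\res(v)\le123\varepsilon$ and $v$ is kept. Every point of $\X$ is thus within $61\varepsilon$ of $\hat\X$.

Conversely, fix any output $v$ and any choice of $\tilde x^g\in\T_g$ for $g\notin S$. The mean of $\|H_g(v-\tilde x^g)\|^2$ is at least $\dist(v,\X)^2$ times a normalized $\chi^2$ variable with $p(G-t)$ degrees of freedom. That variable is below $1/4$ with probability at most $2e^{-cpG}$. There are at most $N^t\cdot N^{G-t}\le e^{\ell G}$ cases. By a union bound, all outputs satisfy $\dist(v,\X)\le2(\res(v)+\varepsilon)$. \qed

\section{Proofs for $\G$-Invariant Models}\label{app:group}
\begin{lemma}\label{lem:frame}
Let $\G$ be compact and $p\ge C\mu$. With probability at least $1-2ne^{-cp}$, the matrix $\bar M=\int T_g^\top B^\top BT_g\,dg$ satisfies $\|\bar M-I\|\le1/20$.
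\end{lemma}
\begin{proof}
The matrix $\bar M$ commutes with the action, so $\bar M=\bigoplus_jI\otimes M_j$. For a unit vector $a\in\mathbb C^{c_j}$, let $\Pi$ be the orthogonal projector onto $\mathbb C^{s_j}\otimes a$. It commutes with every $T_g$, so
\[
a^*M_ja=\tr(\bar M\Pi)/s_j=\tr\big(B\,(\mathrm{Re}\,\Pi)\,B^\top\big)/s_j.
\]
Here $0\preceq\mathrm{Re}\,\Pi\preceq I$ and $\tr\mathrm{Re}\,\Pi=s_j$. By (F2), $|a^*M_ja-1|>1/40$ has probability at most $2e^{-cps_j}$. Take a union bound over a $\frac14$-net of the sphere, with at most $81^{c_j}$ points, and then over $j$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:group}}
By (F1) and Lemma~\ref{lem:frame}, we may assume that $\|B\|\le3\sqrt{n/p}$ and $\|\bar M-I\|\le1/20$. Given $B$, (F4) shows that $\frac12I\preceq M\preceq2I$ with probability at least $1-n^{-2}$. Apart from these bounds, the proof of Theorem~\ref{thm:multi}(a) uses only two facts. First, the anchor is independent of $\B$ and $\Z$, which holds for $\Phi=H$. Second, $B_{h_j}=BT_{h_j}$ at most doubles the length of $x-x^{h_j}$. Given the $h_j$, this concerns the action of $B$ on at most $Nq$ fixed vectors, and follows from (F2). The same proof therefore applies. For the last claim, take the training signals as test signals. \qed

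\medskip
From now on the action is free. For a standard Gaussian $d\times n$ matrix $\Gamma$ with $d\le n$, and vectors $\alpha_g\in\R^d$, we have
\begin{equation}\label{eq:V}
\sum_gT_g^\top\Gamma^\top\alpha_g=V_\alpha\gamma,\qquad V_\alpha=\sum_g\alpha_g^\top\otimes T_g^\top,\qquad\|V_\alpha\|_F^2=n\sum_g\|\alpha_g\|^2,
\end{equation}
where $\gamma$ lists the rows of $\Gamma$. The last identity uses $\tr T_g=0$ for $g\ne1$. Let $\Gamma_S$ stack the matrices $\Gamma T_g$ with $g\in S$.

\begin{lemma}\label{lem:block}
If $sd\log^4n\le cn$, then with probability at least $0.99$ we have $\|\Gamma_S\Gamma_S^\top/n-I\|\le1/20$ for all $|S|\le s$.
\end{lemma}
\begin{proof}
The largest of these norms is the supremum of $|\|V_\alpha\gamma\|^2/n-1|$ over unit vectors $\alpha$ with at most $s$ non-zero blocks. Such $\alpha$ have $\ell_1$ norm at most $\sqrt{sd}$. Apply Lemma~\ref{lem:chaos} to the matrices $V_\alpha/\sqrt n$, with the at most $n^2$ atoms $\sqrt{sd/n}\;e_i^\top\otimes T_g^\top$, where the $e_i$ are the coordinate vectors. Here $f=1$ and $\psi^2\le2sd\log^4n/n$. Markov's inequality completes the proof.
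\end{proof}

\subsection*{Proof of Corollary~\ref{cor:free}}
Since $G\le n$, we have $(nG)^{100}\le L\le e^m$. Put $\Gamma=\sqrt p\,A$. The hypotheses give $(D+1)m\log^4n\le2cn$, so Lemma~\ref{lem:block} and~\eqref{eq:whiten} yield the last condition in \textbf{A2}. For $g\ne1$ and unit vectors $a,a'$, the quadratic form $a^\top\Gamma T_g\Gamma^\top a'$ has matrix $aa'^\top\otimes T_g$, with trace $0$, norm $1$ and Frobenius norm $\sqrt n$. By (F2), it exceeds $C\sqrt{mn}$ in absolute value with probability at most $2e^{-10m}$. A union bound over $g$ and two $\frac14$-nets, each of size at most $9^m$, gives $\|\Gamma T_g\Gamma^\top\|\le2C\sqrt{mn}$. As $\Gamma\Gamma^\top\succeq\frac n2I$, we obtain $\kappa=O(m^2/n)$. \qed

\subsection*{Proof of Theorem~\ref{thm:free}}
Choose $C'$ large, and then $C$ large in terms of $C'$. Write $\avg$ for the mean over $g\in\G$. Here $M=\bar M$ commutes with the action, and by Lemma~\ref{lem:frame} we may assume that $\|M-I\|\le1/20$. If $t\ge2$, then $tp\log^4n\le(C'/C)n$, and in particular $t\le G$. By Lemma~\ref{lem:block} when $t\ge2$, and by (F1) when $t=1$, we may assume that
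\begin{equation}\label{eq:block}
\Big\|\sum_{g\in S'}T_g^\top B^\top\alpha_g\Big\|^2\le\frac{9n}p\sum_{g\in S'}\|\alpha_g\|^2\qquad\text{for all }|S'|\le t\text{ and all }\alpha.
\end{equation}

\paragraph{Every training signal is found.}
Condition on $B$, and let $\mathcal E$ be the union of the sets $\mathcal E_x$ over the training signals. We can write $\Phi e=V^e\gamma$, where $\gamma$ lists the entries of $\sqrt p\,H$ and $V^e$ is linear in $e$. These matrices satisfy
\[
\|V^e\|_F=\|e\|,\qquad\|V^e\|=(tp)^{-1/2}\big\|[T_he]_{h\in S}\big\|,
\]
where the last matrix has columns $T_he$. Since $\avg\|u_g\|\le1$ on $\mathcal U_x$, the set $\mathcal E$ lies in the absolutely convex hull of at most $2GN^2$ vectors $e=2KT_g^\top B^\top\theta$, with $K\in\{I,M^{-1}\}$ and $\|\theta\|=1$. For such a vector, $T_he=2KT_{gh^{-1}}^\top B^\top\theta$, so~\eqref{eq:block} gives $\|V^e\|\le12\sqrt{n/(tp^2)}$.

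Lemma~\ref{lem:chaos} now applies with $f=3$ and $\psi^2=O(n\ell\log^3n/(tp^2))=O(1/C')$. By Markov's inequality, with probability at least $0.99$, condition~\eqref{eq:cond} holds for all training signals. The error estimate of Appendix~\ref{app:multi} is unchanged, so each training signal has an output $v$ within $60\varepsilon$. This output has $\res(v)\le60\sqrt2\,\varepsilon+3\varepsilon$, and is kept.

\paragraph{Every kept output is close to $\X$.}
Let $\mathcal O=\bigcup_g\T_g$. This is an invariant subset of $\X$ with at most $nN$ points. Let $\mathcal D$ be its set of normalized non-zero differences. For an $n\times n$ matrix $\Delta$, define the seminorm
\[
[\Delta]=\sup\big\|\avg T_g^\top\Delta d_g\big\|,
\]
where each $d_g$ is zero or a multiple of an element of $\mathcal D$, and $\|d\|^2:=\avg\|d_g\|^2\le1$.

Let $B'$ be an independent copy of $B$. Rotating the pair $(B,B')$ by $45$ degrees shows that $B^\top B-B'^\top B'$ has the law of $B^\top B'+B'^\top B$. By Jensen's inequality, $\E[B^\top B-I]\le2\,\E[B^\top B']$. Condition on $B'$ and put $a=\max_{\theta\in\mathcal D}\|B'\theta\|$. Then $\E a=O(1)$, because $m\ge C\ell$. With $\alpha_g=B'd_g/G$ in~\eqref{eq:V},
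\[
\avg T_g^\top B^\top B'd_g=p^{-1/2}V_\alpha\gamma,\qquad\|V_\alpha\|_F^2\le a^2n/G.
\]
These matrices lie in the absolutely convex hull of the at most $n(nN)^2$ atoms $(B'\theta)^\top\otimes T_g^\top$, which have norm at most $a$. Lemma~\ref{lem:chaos} gives
\[
\E[B^\top B-I]=O\Big(\sqrt{(n/G+\ell\log^3n)/p}\Big).
\]
So $[B^\top B-I]\le1/20$ with probability at least $0.99$. By (F2), we may also assume that $|\|B\theta\|^2-1|\le1/20$ on $\mathcal D$. Expanding the square and using $\|M-I\|\le1/20$, we obtain
\begin{equation}\label{eq:stable}
\avg\|B(T_ge-d_g)\|^2\ge\avg\|T_ge-d_g\|^2-\tfrac1{20}(\|e\|+\|d\|)^2
\end{equation}
for all $e\in\R^n$ and all $d_g\in\mathcal O-\mathcal O$.

Now take any $v\in\R^n$. Let $x_*$ be a nearest point of $\mathcal O$ to $v$, and let $i(g)$ index the training measurement whose top half is nearest to $BT_gv$. Put $e=v-x_*$ and $d_g=x_{i(g)}-T_gx_*$. Then $T_ge-d_g=T_gv-x_{i(g)}$ has length at least $\|e\|$, because $\mathcal O$ is invariant. With $\Xi^2=\avg\|T_ge-d_g\|^2$, we have $\|e\|\le\Xi$ and $\|d\|\le2\Xi$. By~\eqref{eq:stable},
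\[
(\res(v)+\varepsilon)^2\ge\tfrac{11}{20}\,\Xi^2\ge\tfrac12\dist(v,\X)^2.
\]
Every kept output is therefore within $180\varepsilon$ of $\X$. The discarded events have total probability below $0.1$. \qed

\end{document}
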